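# Asymptotically Optimal Semidefinite Certificates for DC Decompositions and MAP Inference on Large Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference in Markov random fields with polynomial potentials relies on convex programs that certify convexity or nonnegativity over a polytope. How large these programs must be to reach accuracy $\varepsilon$ has remained unclear. We determine the leading exponent for a clique of $n$ variables and potentials of any fixed degree $d\ge4$. Programs are fixed before the potential is given, their size is the total number of entries in their semidefinite blocks, and $\varepsilon\to0$ before $n\to\infty$. For least-curvature difference-of-convex decompositions, the optimal size among certificates built from positive linear maps is $\varepsilon^{-(1/2-o(1))n}$. This class contains the Handelman and sum-of-squares constructions in use. For the MAP value, the optimal size among all semidefinite certificate systems is $\varepsilon^{-(1/4-o(1))n}$. Both exponents are attained by low-degree certificates on small cells.

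## 1 INTRODUCTION

A continuous Markov random field (MRF) has an energy that is a sum of clique potentials. When these are polynomials, the convex-concave procedure (Yuille and Rangarajan, 2003) is an effective way to search for a maximum a posteriori (MAP) configuration (Wang et al., 2014). It requires a difference-of-convex decomposition (dcd) of each potential, preferably of low curvature. Finding one means certifying that a Hessian is positive semidefinite (PSD). Bounding the MAP value means certifying that a polynomial is nonnegative.

Murti et al. (2024) replaced sum-of-squares (SOS) certificates for Hessians by Handelman certificates, obtaining a semidefinite program (SDP) called SDP-Local and a linear program (LP) called DD-Local. They compared costs at a fixed certificate degree. A comparison at a fixed *accuracy* could come out differently, since stronger certificates may need a lower degree. Some entirely different certificate might also beat all of these.

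In this work, we ask how small a certificate of given accuracy can be. We consider one clique with $n$ variables in a polytope and potentials of degree $d\ge4$. A program is chosen in advance of the potential. If its PSD blocks have orders $r_i$, its size is $S=\sum_i r_i^2$. Our contributions are as follows.

1. Theorem 1 shows that Handelman certificates with PSD coefficients, applied on small simplices, give dcds within $\varepsilon$ of the least curvature attainable at degree $d$. The size is $O(\varepsilon^{-n/2})$.

2. Theorem 2 shows that degree-four SOS certificates on small cells give the MAP value within $\varepsilon$, with size $O(\varepsilon^{-n/4})$.

3. Our main result, Theorem 3, shows that both exponents are optimal up to $O(n^{24/25})$, for large $n$ and small $\varepsilon$. For the MAP value this covers every semidefinite certificate system. For dcds it covers every certificate that writes the Hessian as a sum of positive linear images of PSD blocks. The block orders are unrestricted, and the certificate need not be polynomial, or even continuous, in the variables.

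Thus, on large cliques, SOS multipliers of any degree cannot improve the leading exponent that subdivided Handelman certificates achieve for dcds.

## 2 NOTATION

Let $\mathbb R[x]_d$ be the space of polynomials of degree at most $d$, let $\|f\|$ be the largest absolute coefficient of $f$, and let $H_f$ be its Hessian. The space of real symmetric matrices of order $r$ is $\mathbb S^r$. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. For a vector, $|v|$ is its Euclidean norm. For $X\in\mathbb S^r$, we put $|X|=(X^2)^{1/2}$.

Throughout, $\Gamma\subset\mathbb R^n$ is a full-dimensional polytope and $d\ge4$. Unless called absolute, constants $c,C$ and implied constants may depend on $n,d,\Gamma$. They never depend on the accuracy, the scale parameters $\delta,\Delta,L$, or the number and orders of the blocks.

## 3 BACKGROUND

This section defines the two kinds of certificate. Earlier work is discussed in Appendix A.

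### 3.1 Certificates for DC Decompositions

A function $h$ is a dcd of $f$ on $\Gamma$ if $h$ and $f+h$ are convex there. We use the curvature objective of Murti et al. (2024):
$$\rho_d(f)=\inf\Big\{\max_{x\in\Gamma}\operatorname{Tr}H_h(x):\ h\in\mathbb R[x]_d\text{ is a dcd of }f\text{ on }\Gamma\Big\}.$$

**Definition 1.** *A* matrix certificate system *consists of linear maps $\Psi_{i,x}:\mathbb S^{r_i}\to\mathbb S^n$, for finitely many $i$ and all $x\in\Gamma$, that send PSD matrices to PSD matrices. Its size is $\sum_i r_i^2$. It certifies $g\in C^2$ if there are $Y_i\succeq0$ with*
$$H_g(x)=\sum_i\Psi_{i,x}(Y_i)\qquad\text{for all }x\in\Gamma.$$
*It is $\varepsilon$-accurate if every $f\in\mathbb R[x]_d$ with $\|f\|\le1$ admits $h\in C^2$ such that $h$ and $f+h$ are certified and $\max_\Gamma\operatorname{Tr}H_h\le\rho_d(f)+\varepsilon$.*

Let $\Lambda^\alpha$ denote a product of facet inequalities. SDP-Local uses the maps $Y\mapsto\Lambda(x)^\alpha Y$. Diagonal dominance, as in DD-Local, uses scalar blocks and the maps $Y\mapsto Y\Lambda(x)^\alpha ww^\top$ with $w=e_i$ or $e_i\pm e_j$. SOS-convexity certificates use $Y\mapsto\Lambda(x)^\alpha V(x)^\top YV(x)$, where $V$ is a matrix of monomials.

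### 3.2 Certificates for the MAP Value

**Definition 2.** *A* positivity certificate system *is a set $\mathcal C\subset\mathbb R[x]_d$ that is an affine image of the feasible set of an SDP. The SDP has PSD blocks of orders $r_i$ and any number of free variables and affine equations. Its size is $\sum_i r_i^2$. The system is $\varepsilon$-accurate if all members of $\mathcal C$ are nonnegative on $\Gamma$, and $f+\varepsilon\in\mathcal C$ whenever $f\in\mathbb R[x]_d$ is nonnegative on $\Gamma$ and $\|f\|\le1$.*

For such a system, $\sup\{\gamma:f-\gamma\in\mathcal C\}$ is a lower bound on $\min_\Gamma f$. It is within $\varepsilon$ of the minimum when $\|f-\min_\Gamma f\|\le1$. LPs are the case $r_i=1$.

### 3.3 Two Facts about Sums of Squares

**Fact 1** (Motzkin, 1967). *The polynomial $\mathrm{Mo}(t,s)=t^4s^2+t^2s^4-3t^2s^2+1$ is nonnegative on $\mathbb R^2$ and is not SOS.*

**Fact 2** (Dette and Studden, 2002). *A symmetric matrix polynomial of degree at most $2e$ that is PSD on $[-T,T]$ equals $P^\top P+(1-t^2/T^2)Q^\top Q$, for rectangular matrix polynomials $P,Q$ of degrees at most $e$ and $e-1$.*

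## 4 CONSTRUCTION OF CERTIFICATES ON SMALL CELLS

We first give the upper bounds. All proofs are in Appendix B.

### 4.1 DC Decompositions

**Theorem 1** (SDP-Cell). *For $0<\varepsilon\le1$, there is an $\varepsilon$-accurate matrix certificate system of size $O(\varepsilon^{-n/2})$ whose blocks have order $n$.*

*Proof Sketch.* On a simplex of diameter $\delta$, the normalized Handelman coefficients of a Hessian differ from its values by $O(\delta^2)$. ☐

### 4.2 The MAP Value

For scalar polynomials, low-degree certificates capture the Taylor expansion through order three.

**Lemma 1.** *Let $\mathcal Q$ be the cone of polynomials $\sigma_0+(1-|u|^2)\sigma_1$ on $\mathbb R^n$, where $\sigma_0,\sigma_1$ are SOS of degrees at most $4$ and $2$. Every polynomial of degree at most three that is nonnegative for $|u|\le18n^3+1$ belongs to $\mathcal Q$.*

**Theorem 2** (SOS-Cell). *For all sufficiently small $\varepsilon>0$, there is an $\varepsilon$-accurate positivity certificate system of size $O(\varepsilon^{-n/4})$ whose blocks have order at most $\binom{n+2}{2}$.*

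## 5 LOWER BOUNDS ON THE SIZE OF CERTIFICATES

**Theorem 3.** *There are absolute constants $n_0,C_*$ with the following property. Let $n\ge n_0$ and $d\ge4$, and let $\varepsilon>0$ be sufficiently small in terms of $n,d,\Gamma$.*

*(a) Every $\varepsilon$-accurate matrix certificate system has size at least $\varepsilon^{-n/2+C_*n^{24/25}}$.*

*(b) Every $\varepsilon$-accurate positivity certificate system has size at least $\varepsilon^{-n/4+C_*n^{24/25}}$.*

The proof averages a small certificate over the fibers of a random linear map to $\mathbb R^m$, where $m=o(n)$. This produces a certificate that is a polynomial of bounded degree in $m$ variables. We then show that such polynomial certificates need an exponent that is superlinear in $m$. Because $m$ is small, almost all $n$ dimensions remain available for averaging, which gives the sharp leading term.

### 5.1 A Family of Hard Potentials

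Let $j$ be the least multiple of four with $56^j\ge n$, and put $k=\lfloor67^{j-1}/136\rfloor$. Consider variables $s\in\mathbb R$ and $\tau=(\tau_1,\dots,\tau_j)\in(\mathbb R^{100})^j$, and write $\tau^\otimes=\tau_1\otimes\cdots\otimes\tau_j$.

Divide the vectors $\tau_l$ into four groups of equal size. Let $\mathcal M$ be the set of monomials in $(\tau,s)$ that involve at most one group and have degree at most four in $s$ and in each $\tau_l$. Put $m=|\mathcal M|$ and $p=n-2m-2$. Since $\binom{104}{4}<47^4$, we have $m\le20\cdot47^j$. Hence, with absolute constants,
$$m=O(n^{24/25}),\qquad n/k=O(n^{-1/25}).\tag{1}$$
We take $n$ large enough that $p\ge m+3$.

Index the coordinates of $\mathbb R^{m+1}$ by $\mathcal M$ and one extra symbol, with index $0$ for the monomial $1$. Let $\mathcal T=\{\tau:|\tau_l|\le1\text{ for all }l\}$. For $\tau\in\mathcal T$ and $|s|\le1$, define the smooth map
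$$\phi(\tau,s)=\Big((\mu(\tau,s))_{\mu\in\mathcal M},\ \big(m+1-\textstyle\sum_{\mu}\mu(\tau,s)^2\big)^{1/2}\Big).$$
The parameters $(a,b)$ range over $a\in\mathbb R^{100^j}$ with $|a|\le1$ and $b\in[-4,4]$.

**Lemma 2.** *For every $L\ge1$ there are nonnegative biquadratic forms $F_{a,b}(z,v)$ on $\mathbb R^{m+1}\times\mathbb R^{m+1}$, continuous in $(a,b)$ and with coefficients bounded by $C$, such that at $\phi=\phi(\tau,s)$,*
$$F_{a,b}(\phi,\phi)=L^{-13}\,\mathrm{Mo}\big(L(a\cdot\tau^\otimes-b),\,Ls\big)+(m+1)^2L^{-14}.\tag{2}$$

We treat both parts of Theorem 3 together. For $\kappa\in\{2,4\}$, put
$$G_{a,b}(z,v)=\begin{cases}F_{a,b}(z,v),&\kappa=2,\\ v_0^2\,F_{a,b}(z,z),&\kappa=4.\end{cases}$$
This form has degree $\kappa$ in $z$ and degree two in $v$, and it also satisfies (2). Let $\Omega$ be the box of pairs $(z,v)$ with $z_0=1$ and all other coordinates in $[-m-1,m+1]$. It contains every pair $(\phi,\phi)$.

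### 5.2 From Arbitrary Certificates to Polynomial Certificates

Let $U$ range over the $m\times p$ matrices with entries in $[-1/p,1/p]$.

**Lemma 3.** *Let $0<\Delta\le1/(m+1)$ and $0<\eta\le1$. Let $A_i(U,a,b)$ and $B_i(x,y,v)$ be PSD matrices of order $r_i$, with each $B_i$ a quadratic form in $v$, and put $S=\sum_i r_i^2$. Suppose that*
$$\Big|\sum_i\operatorname{Tr}A_i(U,a,b)B_i(x,y,v)-G_{a,b}\big((\Delta,y-Ux),v\big)\Big|\le\eta|v|^2\tag{3}$$
*for all $U,a,b,v$ and all $(x,y)\in[-4,4]^{p+m}$. Then there is a symmetric matrix polynomial $N(z,v)$, PSD on $\Omega$, of degree at most $n$ and order at most $S$, and there are $A(a,b)\succeq0$, such that on $\Omega$,*
$$|\operatorname{Tr}A(a,b)N-G_{a,b}|\le C\Delta^{-\kappa}\big(\eta+\Delta^{(p-m-2)/2}\sqrt S\big).$$

### 5.3 Polynomial Certificates Are Large

We need an estimate for random phases and a robust form of Fact 1.

**Lemma 4.** *Let $a$ and $\tau$ be uniform on the unit ball and on $\mathcal T$. Let $W(\tau)$ be a measurable complex $R\times R$ matrix with $\|W(\tau)\|_{\rm op}\le1$. For $\xi\ne0$,*
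$$\mathbb E_a\big\|\mathbb E_\tau e^{\mathrm i\xi a\cdot\tau^\otimes}W(\tau)\big\|_{\rm op}\le CR^{1/(2k)}|\xi|^{-17}.$$

**Lemma 5.** *There is an absolute constant $T\ge2$ with the following property. If $M(t)$ and $N(s)$ are symmetric matrix polynomials of any common order and of degree at most $14$, both PSD on $[-T,T]$, then*
$$\max_{[-1,1]^2}|\operatorname{Tr}M(t)N(s)-\mathrm{Mo}(t,s)|>1/T.$$

**Lemma 6.** *Fix $C_1>0$, and let $L$ be sufficiently large in terms of $n$ and $C_1$. Let $N(z,v)$ be a symmetric matrix polynomial of order $R$ and degree at most $n$ that is PSD on $\Omega$. Suppose that every $(a,b)$ admits $A(a,b)\succeq0$ with $|\operatorname{Tr}A(a,b)N-G_{a,b}|\le C_1L^{-14}$ on $\Omega$. Then $R>L^{2k}$.*

Theorem 3 follows by applying Lemmas 3 and 6 with $L^{2k}=\Delta^{-n}$ and $\varepsilon=\Delta^\kappa L^{-14}$.

## 6 CONCLUSIONS

For large cliques and degree at least four, the optimal exponent per variable is $1/2$ for matrix certificates of dcds and $1/4$ for semidefinite certificates of the MAP value. Subdivision with blocks of bounded order attains both.

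Several questions remain. Our lower bounds are informative only for very large $n$, so they say nothing about three-variable cliques such as those in shape-from-shading. They do not cover programs adapted to the potential, or convexity certificates outside Definition 1. Finally, if size is measured by $\sum_i r_i$ instead of $\sum_i r_i^2$, our results determine the leading exponents only within a factor of two.

## References

A. A. Ahmadi and G. Hall. DC decomposition of nonconvex polynomials with algebraic techniques. *Math. Program.*, 2018.

A. A. Ahmadi, A. Olshevsky, P. A. Parrilo, and J. N. Tsitsiklis. NP-hardness of deciding convexity of quartic polynomials and related problems. *Math. Program.*, 2013.

A. Ben-Aroya, O. Regev, and R. de Wolf. A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs. *FOCS*, 2008.

A. Bhaskara, M. Charikar, A. Moitra, and A. Vijayaraghavan. Smoothed analysis of tensor decompositions. *STOC*, 2014.

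D. Bienstock and G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.*, 2018.

J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.*, 2015.

W. Dahmen. Subdivision algorithms converge quadratically. *J. Comput. Appl. Math.*, 1986.

H. Dette and W. J. Studden. Matrix measures, moment spaces and Favard's theorem for the interval $[0,1]$ and $[0,\infty)$. *Linear Algebra Appl.*, 2002.

Y. Faenza, G. Muñoz, and S. Pokutta. New limits of treewidth-based tractability in optimization. arXiv:1807.02551, 2018.

K. J. Falconer. Continuity properties of $k$-plane integrals and Besicovitch sets. *Math. Proc. Cambridge Philos. Soc.*, 1980.

H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. arXiv:1905.02575, 2019.

C. Fefferman and D. H. Phong. On positivity of pseudo-differential operators. *Proc. Natl. Acad. Sci. USA*, 1978.

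J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. *Math. Oper. Res.*, 2013.

P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.

T. S. Motzkin. The arithmetic-geometric inequality. In *Inequalities*, Academic Press, 1967.

C. Murti, D. Kashyap, and C. Bhattacharyya. LP-based construction of DC decompositions for efficient inference of Markov random fields. *AISTATS*, 2024.

OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.

C. Scheiderer. Spectrahedral shadows. *SIAM J. Appl. Algebra Geom.*, 2018.

S. Wang, A. Schwing, and R. Urtasun. Efficient inference of continuous Markov random fields with polynomial potentials. *NeurIPS*, 2014.

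A. L. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Comput.*, 2003.

Y. Zhao and T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

# APPENDIX

Appendix A discusses earlier results and the origins of our tools. Appendix B contains the proofs.

## A RELATED WORK

### A.1 DC Decompositions and Positivity Hierarchies

Wang et al. (2014), Ahmadi and Hall (2018), and Murti et al. (2024) construct polynomial dcds by conic programming. Theorem 1 combines the last approach with the classical quadratic convergence of Bernstein coefficients under subdivision (Dahmen, 1986).

The fourth-order accuracy in Theorem 2 is an elementary counterpart of the inequality of Fefferman and Phong (1978). Zhao and Gan (2026) obtain sharp fourth-root degree bounds for SOS certificates, with a lower bound coming from a quartic obstruction. Such degree bounds concern a specified hierarchy.

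### A.2 Lower Bounds for Semidefinite Formulations

Bienstock and Muñoz (2018) give LPs of size roughly $\varepsilon^{-(\omega+1)}$ per variable at treewidth $\omega$. Faenza et al. (2018) show that, for suitable 0/1 sets, SDPs also need size exponential in $\omega$. Lee et al. (2015) proved superpolynomial SDP lower bounds for explicit discrete problems, and exponential bounds are now known (OpenAI, 2026; Kothari and Lin, 2026). These bounds grow with the dimension. Ours concern growth with the accuracy in a fixed dimension.

The closest antecedent of Theorem 3 is Scheiderer's (2018) theorem that cones of nonnegative polynomials have no exact semidefinite representation outside Hilbert's cases; see also Fawzi (2019). We borrow the idea of translating and shrinking a non-SOS polynomial until a regular certificate would make it SOS. Those proofs obtain regularity from semialgebraic geometry, whereas we obtain it quantitatively by averaging.

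### A.3 Analytic Tools

The factorization step is due to Gouveia et al. (2013). Our normalization adapts that of Lewis (1978), and Briët et al. (2015) use a related rescaling. The smoothing effect of integration over planes is classical (Falconer, 1980). Lemma 4 uses the trace moment method and a tensor anticoncentration estimate in the spirit of Bhaskara et al. (2014). Its role parallels the matrix Fourier bounds of Ben-Aroya et al. (2008). The passage from biquadratic forms to convex quartics adapts Ahmadi et al. (2013).

## B PROOFS OF THE MAIN RESULTS

### Proof of Theorem 1

Triangulate $\Gamma$ into $O(\delta^{-n})$ simplices of diameter at most $\delta$, and assign each point to one simplex containing it. Put $e=d-2$. Introduce a block of order $n$ for each simplex $D$ and each $\alpha\in\mathbb N^{n+1}$ with entries summing to $e$. Its map is $Y\mapsto\lambda(x)^\alpha Y$ if $x$ is assigned to $D$, and zero otherwise. Here $\lambda$ denotes barycentric coordinates in $D$.

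Let $H$ be a matrix polynomial of degree at most $e$ with bounded coefficients, and let $x_0,\dots,x_n$ be the vertices of $D$. Expand $H$ at $x_0$, substitute $x-x_0=\sum_i\lambda_i(x_i-x_0)$, and homogenize to degree $e$ using $\sum_i\lambda_i=1$. With $x_\alpha=\sum_i\alpha_ix_i/e$, the coefficient of $\lambda^\alpha$ is
$$\tbinom e\alpha\big(H(x_0)+DH(x_0)[x_\alpha-x_0]+O(\delta^2)\big)=\tbinom e\alpha\big(H(x_\alpha)+O(\delta^2)\big).$$

Given $\|f\|\le1$, choose a dcd $h_0\in\mathbb R[x]_d$ with maximum trace at most $\rho_d(f)+\varepsilon/2$. This is at most $C$, since a bounded multiple of $|x|^2$ is a dcd. Hence $H_{h_0}$ has bounded coefficients.

Put $h=h_0+\varepsilon|x|^2/(4n)$. Its maximum trace is at most $\rho_d(f)+\varepsilon$, and both $H_h$ and $H_{f+h}$ dominate $\varepsilon I/(2n)$ on $\Gamma$. For $\delta=c\sqrt\varepsilon$, all the coefficients above are therefore PSD. ☐

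### Proof of Lemma 1

The cone $\mathcal Q$ is closed, because a bound on its members for $|u|\le1/2$ bounds $\sigma_0$ and $\sigma_1$, and SOS cones are closed. A polynomial outside $\mathcal Q$ is thus negative under some functional $\ell$ that is nonnegative on $\mathcal Q$. After adding a small multiple of evaluation at $0$ and rescaling, $\ell(1)=1$. It suffices to find a probability measure on $|u|\le18n^3+1$ with the same moments as $\ell$ through degree three.

Put $\bar u=\ell(u)$ and $w=u-\bar u$. Rotate so that $D=\ell(ww^\top)$ is diagonal, with entries $d_1^2\ge\dots\ge d_n^2$ and $d_i\ge0$. Then $|\bar u|^2+\operatorname{Tr}D\le1$. The identity
$$4-w_i^2=2(1-u_i^2)+2(1-\bar u_i^2)+(u_i+\bar u_i)^2$$
shows that $(4-w_i^2)w_j^2\in\mathcal Q$. By Cauchy–Schwarz, $|\ell(w_iw_jw_l)|\le2d_jd_l$. Consequently
$$\ell\big((\omega\cdot w)^3\big)=\sum_{i\le j\le l}c_{ijl}\,\omega_i\omega_j\omega_l,\qquad|c_{ijl}|\le12d_jd_l.$$

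Let $K=6n^3$. For each nonzero $c_{ijl}$, take independent uniform signs $\epsilon_1,\epsilon_2$, set $\epsilon_3=\operatorname{sign}(c_{ijl})\epsilon_1\epsilon_2$, and define
$$X=\frac K{d_i}(\epsilon_1d_ie_i+\epsilon_2d_je_j+\epsilon_3d_le_l).$$
Then $|X|\le3K$ and $\mathbb EX=0$. Give the law of $X$ the mass
$$\frac{|c_{ijl}|d_i^2}{6K^3d_jd_l}\le\frac{2d_i^2}{K^3}.$$
It contributes exactly $c_{ijl}\omega_i\omega_j\omega_l$ to the third moment. Its contribution to the second moment is diagonal and at most $6D/K$.

Together these measures have mass at most $1/2$ and second moment at most $D$. Supply the remaining mass and diagonal second moment by a vector of independent scaled signs. This vector has norm at most $\sqrt2$ and contributes no odd moments. Translating by $\bar u$ gives the required measure. ☐

### Proof of Theorem 2

Every $n$-simplex is a polynomial image of $[-1,1]^n$. The map $t\mapsto(3t-t^3)/2$ sends both $[-1,1]$ and $[-2,2]$ onto $[-1,1]$. A triangulation therefore gives finitely many polynomial maps $\pi$ such that $\pi([-2,2]^n)\subset\Gamma$ and the sets $\pi([-1,1]^n)$ cover $\Gamma$.

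Cover $[-1,1]^n$ by $O(\delta^{-n})$ balls of radius $\delta$ with centers $u_0\in[-1,1]^n$. For each pair $(\pi,u_0)$, let $Pg$ be the cubic Taylor polynomial of $u\mapsto g(\pi(u_0+\delta u))$. If $\|g\|\le2$, its error for $|u|\le18n^3+1$ is at most $C\delta^4$. Choose $\delta$ so that this equals $\varepsilon/2$, and define
$$\mathcal C=\{g\in\mathbb R[x]_d:\ \|g\|\le2,\ \ Pg-\varepsilon/2\in\mathcal Q\text{ for every }(\pi,u_0)\}.$$
This system has size $O(\delta^{-n})$, and its members are nonnegative on $\Gamma$.

For small $\varepsilon$, we have $u_0+\delta u\in[-2,2]^n$ whenever $|u|\le18n^3+1$. If $f\ge0$ on $\Gamma$ and $\|f\|\le1$, then $P(f+\varepsilon)-\varepsilon/2$ is nonnegative on that ball. Lemma 1 gives $f+\varepsilon\in\mathcal C$. ☐

### Proof of Lemma 2

The polynomial
$$g(\tau,s)=L^{-6}\,\mathrm{Mo}\big(L(a\cdot\tau^\otimes-b),Ls\big)$$
is nonnegative everywhere and has bounded coefficients. It has degree at most four in $s$ and in each $\tau_l$. For every monomial with these degree bounds, fix a factorization $\mu_1\mu_2\mu_3\mu_4$ with $\mu_i\in\mathcal M$. Replacing it by $z_{\mu_1}z_{\mu_2}v_{\mu_3}v_{\mu_4}$ turns $g$ into a biquadratic form $F^0$ with $F^0(\phi,\phi)=g$.

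Define the biquadratic penalty
$$P(z,v)=|z|^2|v|^2-(z\cdot v)^2+\sum_{\mu,\nu,\mu\nu\in\mathcal M}(z_0v_{\mu\nu}-z_\mu v_\nu)^2+\big((m+1)z_0v_0-z\cdot v\big)^2.$$
It is nonnegative and vanishes at $(\phi,\phi)$. We claim that $F^0\ge-C\sqrt P$ when $|z|=|v|=1$. Since $F^0$ is bounded, only small $P$ needs attention.

After changing the sign of $v$ if necessary, $v=z+O(\sqrt P)$. The last term of $P$ then bounds $|z_0|$ away from zero. Define real values of $(\tau,s)$ by the ratios $z_\mu/z_0$ for the monomials of degree one. Since $\mathcal M$ is closed under taking divisors, induction on the degree gives $z_\mu/z_0=\mu(\tau,s)+O(\sqrt P)$ for every $\mu\in\mathcal M$. Thus $F^0=z_0^4g(\tau,s)+O(\sqrt P)$, which proves the claim.

With the same constant $C$, set
$$F_{a,b}=L^{-7}F^0+L^{-14}|z|^2|v|^2+C^2P.$$
This form is nonnegative on pairs of unit vectors, hence everywhere. Identity (2) follows from $|\phi|^2=m+1$. ☐

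### A Taylor Estimate in the PSD Order

Lemmas 3 and 6 use the following observation. Let $M$ be a continuous $\mathbb S^r$-valued function that is $2\pi$-periodic in each variable, with Fourier coefficients $\widehat M_\xi$. For $J\ge0$, suppose that
$$Z_J(M)=\sum_{\xi\ne0}|\xi|^{J+1}\big(|\operatorname{Re}\widehat M_\xi|+|\operatorname{Im}\widehat M_\xi|\big)$$
converges. Then $M$ equals its Fourier series, and its Taylor polynomial $M^{[J]}$ of degree $J$ at zero satisfies
$$\pm\big(M(t)-M^{[J]}(t)\big)\preceq|t|^{J+1}Z_J(M).\tag{4}$$
Indeed, the Taylor remainders of $\cos(\xi\cdot t)$ and $\sin(\xi\cdot t)$ are at most $|\xi\cdot t|^{J+1}$ in absolute value, and $\pm X\preceq|X|$. In both the trace and Frobenius norms, $\|Z_J(M)\|\le2\sum_\xi|\xi|^{J+1}\|\widehat M_\xi\|$.

### Proof of Lemma 3

**Step 1: Continuity.** Interpolate the $B_i$ from a fine finite set of points $(x,y)$, using a continuous partition of unity. The targets in (3) are equicontinuous for $|v|=1$. We may therefore assume that the $B_i$ are continuous, with $2\eta$ in place of $\eta$.

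Multiply them by a continuous cutoff in $y$ with values in $[0,1]$, equal to one on $[-2,2]^m$ and zero outside $[-3,3]^m$. Extend them $2\pi$-periodically in $y$. Inequality (3) persists for $y\in[-2,2]^m$.

Write $B_i=\sum_{\mu,\nu}v_\mu v_\nu B_i^{\mu\nu}(x,y)$ with $B_i^{\mu\nu}=B_i^{\nu\mu}$, and put $B_i^\circ=\sum_\mu B_i^{\mu\mu}$. Positivity and (3) give
$$\|B_i^{\mu\nu}\|_F\le\operatorname{Tr}B_i^\circ,\qquad\sum_i\operatorname{Tr}A_iB_i^\circ\le C.\tag{5}$$
Below, $x$ and $y$ are uniform on $[-1,1]^p$ and $[-\pi,\pi]^m$.

**Step 2: Normalization.** Restrict each block to the range of $\mathbb EB_i^\circ$. By continuity, $B_i$ vanishes on its orthogonal complement, so this preserves all pairings and can only decrease $S$.

Minimize $\mathbb E(\operatorname{Tr}XB_i^\circ)^2$ over $X\succ0$ with $\det X=1$. The minimum exists because the objective is at least $(\operatorname{Tr}X\,\mathbb EB_i^\circ)^2$ and $\mathbb EB_i^\circ\succ0$. Replace $B_i$ by $X^{1/2}B_iX^{1/2}$ and $A_i$ by $X^{-1/2}A_iX^{-1/2}$. The Lagrange condition, followed by reciprocal scalar rescalings, gives
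$$\mathbb E\big[(\operatorname{Tr}B_i^\circ)B_i^\circ\big]=I,\qquad\mathbb E(\operatorname{Tr}B_i^\circ)^2=r_i.$$
The inequalities (5) still hold. For every $(U,a,b)$,
$$\operatorname{Tr}A_i=\mathbb E\big[\operatorname{Tr}B_i^\circ\cdot\operatorname{Tr}A_iB_i^\circ\big]\le\sqrt{r_i}\,\big(\mathbb E(\operatorname{Tr}A_iB_i^\circ)^2\big)^{1/2}.$$
The terms of the sum in (5) are nonnegative, so
$$\sum_i(\operatorname{Tr}A_i)^2/r_i\le C.\tag{6}$$

**Step 3: Averaging.** Choose $U$ uniformly and define $N_i^{\mu\nu}(t)=\mathbb E_xB_i^{\mu\nu}(x,Ux+t)$. Suppressing indices, its Fourier coefficients are
$$\widehat N_\xi=\mathbb E_xe^{\mathrm i(U^\top\xi)\cdot x}\widehat B_\xi(x),$$
where $\widehat B_\xi$ is the Fourier coefficient in $y$.

For $\xi\ne0$, condition on all rows of $U$ except one for which $|\xi_l|$ is largest. This shows that $U^\top\xi$ has density at most $C|\xi|^{-p}$ on $\mathbb R^p$. Plancherel's theorem gives
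$$\mathbb E_U\|\widehat N_\xi\|_F^2\le C|\xi|^{-p}\,\mathbb E_x\|\widehat B_\xi(x)\|_F^2.$$
By Parseval's identity and (5), $\mathbb E_U\sum_\xi|\xi|^p\|\widehat N_\xi\|_F^2\le Cr_i$.

Put $J+1=\lfloor(p-m-1)/2\rfloor$ and $Z_i=\sum_{\mu,\nu}Z_J(N_i^{\mu\nu})$. The series $\sum_{\xi\in\mathbb Z^m\setminus\{0\}}|\xi|^{2J+2-p}$ converges, so Cauchy–Schwarz gives $\mathbb E_U\|Z_i\|_F^2\le Cr_i$. Fix $U$ with $\sum_ir_i\|Z_i\|_F^2\le CS$. By (6), uniformly in $(a,b)$,
$$\sum_i\operatorname{Tr}A_iZ_i\le\sum_i\operatorname{Tr}A_i\,\|Z_i\|_F\le C\sqrt S.\tag{7}$$

**Step 4: Truncation.** Write $z=(1,z')$ and $N_i(t,v)=\sum_{\mu,\nu}v_\mu v_\nu N_i^{\mu\nu}(t)\succeq0$. On $\Omega$ we have $Ux+\Delta z'\in[-2,2]^m$. Averaging (3) over $x$ therefore gives
$$\sum_i\operatorname{Tr}A_iN_i(\Delta z',v)=\Delta^\kappa G_{a,b}(z,v)+O(\eta).$$
By (4), for a suitable $C$, the polynomial $\widetilde N_i=N_i^{[J]}(\Delta z',v)+C\Delta^{J+1}Z_i$ satisfies
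$$0\preceq\widetilde N_i-N_i(\Delta z',v)\preceq2C\Delta^{J+1}Z_i\qquad\text{on }\Omega.$$
Take $N=\bigoplus_i\widetilde N_i$ and $A=\Delta^{-\kappa}\bigoplus_iA_i$. The result follows from (7) and $2(J+1)\ge p-m-2$. ☐

### Proof of Lemma 4

Both uniform laws have bounded density with respect to standard Gaussian laws. The density for $\tau$ can be absorbed into $W$. It therefore suffices to treat standard Gaussian $a$ and $\tau$.

**Step 1: Distance to a subspace.** Put $\tau'=\tau_1\otimes\cdots\otimes\tau_{j-1}$. We claim that every subspace $V$ of dimension at most $2k$ satisfies
$$\mathbb E\operatorname{dist}(\tau',V)^{-17}\le C.\tag{8}$$

Choose independent uniformly random orthonormal bases $(e_{l,i})_{i\le100}$ in the $j-1$ factors. For $i\le34$, define
$$E_i=\bigotimes_{l<j}\operatorname{span}(e_{l,i},e_{l,35},\dots,e_{l,100}),\qquad u_i=\bigotimes_{l<j}e_{l,i}.$$
Let $V_i$ be the orthogonal projection of $V$ into $E_i$, and let $\Pi_i$ project onto $V_i$. Conditionally on the factor spaces of $E_i$, the vector $u_i$ has second moment $I/67^{j-1}$ on $E_i$. Hence $\mathbb E|\Pi_iu_i|^2\le2k/67^{j-1}\le1/68$. Fix bases for which $|\Pi_iu_i|^2\le1/2$ for all $i\le34$.

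The vector $g_i=u_i-\Pi_iu_i$ lies in $E_i$ and is orthogonal to $V$. It satisfies $|g_i|\le1$ and $g_i\cdot u_i\ge1/2$. In particular,
$$\operatorname{dist}(\tau',V)^{-17}\le\prod_{i=1}^{34}|g_i\cdot\tau'|^{-1/2}.$$

Condition on coordinates $35,\dots,100$ of each $\tau_l$ in the chosen bases. The factors on the right become independent. Moreover, $g_i\cdot\tau'$ is multiaffine in $j-1$ independent Gaussians, and the coefficient of their product is $g_i\cdot u_i$. For a standard Gaussian $\gamma$, we have $\mathbb E|\alpha\gamma+\beta|^{-1/2}\le C|\alpha|^{-1/2}$ uniformly in $\beta$. Applying this successively to each variable proves (8).

**Step 2: Trace moments.** Put $X=\mathbb E_\tau e^{\mathrm i\xi a\cdot\tau^\otimes}W(\tau)$, and let $\tau^{(1)},\dots,\tau^{(2k)}$ be independent copies of $\tau$. A product of contractions has trace at most $R$ in absolute value. Expanding and integrating over $a$ gives
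$$\mathbb E_a\operatorname{Tr}(XX^*)^k\le R\,\mathbb E\exp\Big(-\frac{\xi^2}2\Big|\sum_{i=1}^{2k}(-1)^i(\tau^{(i)})^\otimes\Big|^2\Big).$$

Let $Y$ have columns $(-1)^i(\tau^{(i)})'$. Integrating the exponential over the last tensor factors gives
$$\det(I+\xi^2Y^\top Y)^{-50}\le\det(I+\xi^2Y^\top Y)^{-17/2}\le|\xi|^{-34k}\prod_{i=1}^{2k}d_i^{-17},$$
where $d_i$ is the distance from column $i$ to the span of the preceding columns. By (8) and successive conditioning, the product has expectation at most $C$. Taking the $2k$-th root proves the lemma. ☐

### Proof of Lemma 5

Suppose the conclusion fails for a sequence $T\to\infty$. Apply Fact 2 to $M$ and $N$, and use $\operatorname{Tr}(P^\top PQ^\top Q)=\|PQ^\top\|_F^2$. This gives
$$\operatorname{Tr}M(t)N(s)=\sigma_0+(1-\tfrac{t^2}{T^2})\sigma_1+(1-\tfrac{s^2}{T^2})\sigma_2+(1-\tfrac{t^2}{T^2})(1-\tfrac{s^2}{T^2})\sigma_3,$$
where the $\sigma_i$ are SOS of degree at most $14$ in each variable.

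On $[-1,1]^2$ the left side is bounded and every multiplier is at least $9/16$. Along a subsequence, the $\sigma_i$ therefore converge to SOS polynomials. Their sum is $\mathrm{Mo}$, contradicting Fact 1. ☐

### Proof of Lemma 6

Suppose $R\le L^{2k}$. Constants in this proof may also depend on $C_1$.

**Step 1: Normalization.** Restrict to the range of $\int_\Omega N$ and apply a congruence, with the inverse congruence on $A$, so that $\int_\Omega N=I$. For each unit vector $w$, the polynomial $w^\top Nw$ is nonnegative on $\Omega$, has bounded degree, and has integral one. Its coefficients are therefore bounded. Hence all coefficient matrices of $N$ have operator norm at most $C$. Integrating the hypothesis over $\Omega$ gives $\operatorname{Tr}A(a,b)\le C$.

A partition of unity makes $A$ continuous, at an additional error of $L^{-14}$. Multiply $A$ by a continuous cutoff in $b$ with values in $[0,1]$, equal to one on $[-2,2]$ and zero outside $[-3,3]$. Extend it $2\pi$-periodically in $b$.

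**Step 2: Two univariate matrices.** With $a$ uniform on the unit ball, define
$$M_\tau(t)=\mathbb E_aA(a,a\cdot\tau^\otimes-t),\qquad N_\tau(s)=N\big(\phi(\tau,s),\phi(\tau,s)\big).$$
For $\tau\in\mathcal T$ and $|t|,|s|\le1$, both matrices are PSD and the cutoff equals one. By (2),
$$\operatorname{Tr}M_\tau(t)N_\tau(s)=L^{-13}\mathrm{Mo}(Lt,Ls)+O(L^{-14}).\tag{9}$$

**Step 3: Smoothness of $M_\tau$.** The Fourier coefficient of $M_\tau$ at $-\xi$ is
$$K_\xi(\tau)=\mathbb E_ae^{\mathrm i\xi a\cdot\tau^\otimes}\widehat A_\xi(a),\qquad\text{where }\|\widehat A_\xi(a)\|_1\le C.$$
Polar decomposition supplies a measurable contraction $W(\tau)$ with $\|K_\xi(\tau)\|_1=\operatorname{Tr}K_\xi(\tau)W(\tau)$. For $\xi\ne0$, Lemma 4 gives
$$\mathbb E_\tau\|K_\xi(\tau)\|_1=\mathbb E_a\operatorname{Tr}\Big(\widehat A_\xi(a)\,\mathbb E_\tau e^{\mathrm i\xi a\cdot\tau^\otimes}W(\tau)\Big)\le CL|\xi|^{-17}.$$
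Multiply by $|\xi|^{15}$ and sum. We can then fix $\tau$ with $\operatorname{Tr}Z_{14}(M_\tau)\le CL$.

**Step 4: Contradiction.** Let $T$ be as in Lemma 5, and take $L\ge T$. By Step 1, the fifteenth derivative of $N_\tau$ is bounded in operator norm on $[-1,1]$. Together with (4), this shows that
$$\widetilde M(t)=M_\tau^{[14]}(t/L)+(T/L)^{15}Z_{14}(M_\tau),\qquad\widetilde N(s)=N_\tau^{[14]}(s/L)+CL^{-15}I$$
are PSD on $[-T,T]$ for a suitable $C$. On this interval,
$$\|\widetilde M(t)-M_\tau(t/L)\|_1=O(L^{-14}),\qquad\|\widetilde N(s)-N_\tau(s/L)\|_{\rm op}=O(L^{-15}).$$
Since $\|M_\tau\|_1$ and $\|N_\tau\|_{\rm op}$ are bounded, (9) yields
$$\operatorname{Tr}\big(L^{13}\widetilde M(t)\widetilde N(s)\big)=\mathrm{Mo}(t,s)+O(1/L)\qquad\text{on }[-1,1]^2.$$
For large $L$ this contradicts Lemma 5. ☐

### Proof of Theorem 3

Translate and dilate so that $\Gamma\supset[-4,4]^n$. This changes coefficient norms and Hessian traces by bounded factors. In the new coordinates, the system therefore has accuracy $\varepsilon'=C\varepsilon$ for polynomials of norm at most some constant. Put $\theta=n/(2k)$, and define $\Delta$ and $L$ by
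$$L=\Delta^{-\theta},\qquad\varepsilon=\Delta^\kappa L^{-14}=\Delta^{\kappa+14\theta}.$$
We first derive (3) with $\eta=O(\varepsilon)$ in each case.

**Step 1: Matrix certificates ($\kappa=2$).** Write the $n$ variables as $u=(x,y)\in\mathbb R^{p+m}$, $w\in\mathbb R^{m+1}$ and $x_0\in\mathbb R$. For each $(U,a,b)$, define a symmetric matrix $Q(u)$ by
$$v^\top Q(u)v=F_{a,b}\big((\Delta,y-Ux),v\big).$$
It is PSD everywhere and quadratic in $u$, with bounded coefficients.

Consider $g=w^\top Q(u)w+K(|w|^4+|u|^2)$. On $\Gamma$, its second derivative in the direction $(\dot u,\dot w)$ is at least
$$2\dot w^\top Q\dot w-C|w||\dot w||\dot u|-C|\dot u|^2+K\big(4|w|^2|\dot w|^2+2|\dot u|^2\big).$$
Thus $g$ is convex on $\Gamma$ for a sufficiently large constant $K$.

Apply the system to the quartic $f=c(g-x_0^2/2)$, where $c>0$ is a small constant. Since $cx_0^2/2$ is a dcd, $\rho_d(f)\le c$. The system supplies $h$ with $H_h\succeq0$ and $\operatorname{Tr}H_h\le c+\varepsilon'$. Convexity of $f+h$ forces $\partial_{x_0}^2h\ge c$. The $w$-block of $H_h$ therefore has trace at most $\varepsilon'$. At $w=0$, the $w$-block of $H_{f+h}$ is consequently within $\varepsilon'$ of $2cQ(u)$ in operator norm.

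Let $Y_i$ certify $f+h$, and let $\bar v=(0,v,0)\in\mathbb R^n$. Then (3) holds with
$$A_i=Y_i/(2c),\qquad B_i(x,y,v)=\Psi_{i,(u,0,0)}^*(\bar v\bar v^\top).$$
These matrices are PSD, because the adjoint of a positive map is positive.

**Step 2: Positivity certificates ($\kappa=4$).** Restrict each block of the SDP to the span of the ranges of its feasible values. An average of finitely many feasible points is then positive definite in every remaining block.

Evaluation at a point of $\Gamma$ is an affine function that is nonnegative on the feasible set. By conic duality under strict feasibility, it equals $\sum_i\operatorname{Tr}Y_iB_i+\beta$ on that set, where $B_i\succeq0$ and $\beta\ge0$ depend only on the point. Treat $\beta$ as one additional block of order one.

The quartic $f=cF_{a,b}(\zeta,\zeta)$, with $\zeta=(\Delta,y-Ux)$, is nonnegative everywhere. For a small constant $c$, the polynomial $f+\varepsilon'$ is represented by a feasible point $(Y_i)$. Set the unused variables to zero, take $A_i=Y_i/c$, and multiply each $B_i$ by $v_0^2$. This gives (3), with the size increased by at most one.

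**Step 3: The exponent.** In either case, let $S$ be the size of the factorization (3). Suppose that
$$S\le\Delta^{-(p-m-2-2\kappa)}L^{-28}.$$
Lemma 3 gives a polynomial certificate with error $O(L^{-14})$ and order at most $S\le\Delta^{-n}=L^{2k}$. Since $L\to\infty$ as $\varepsilon\to0$, this contradicts Lemma 6 for all sufficiently small $\varepsilon$. Therefore $S>\varepsilon^{-E}$, where
$$E=\frac{n-3m-4-2\kappa-28\theta}{\kappa+14\theta}=\frac n\kappa-O(n^{24/25}).$$
By (1), the last constant is absolute. Enlarging it absorbs the additional block from Step 2 and proves both parts. ☐
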